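# On the exact mixing condition for the Nadaraya–Watson estimator with spatially dependent predictors and independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Nadaraya–Watson estimator with bandwidth $b_n$ on a finite region $\Lambda_n$ of $\mathbb Z^d$. The predictors form a stationary $\mathbb R^N$-valued field with bounded pair densities, and the noise is iid and independent of them. Under mild regularity assumptions, we give a condition on the strong mixing rate, $|\Lambda_n|$ and $b_n$ which implies the central limit theorem on arbitrary regions. On cubes, this condition is also necessary for the theorem to hold for every field with that rate. For bandwidths of the mean-square optimal order, the exact rate is $o(m^{-d(N+1)/(N+2)})$, which allows non-summable coefficients. For Bernoulli fields, with a regular kernel and a Lipschitz regression function, we find the exact decay of the physical dependence measure when $N\le3$ or $|\Lambda_n|b_n^{N+4}=O(1)$.

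*AMS Subject Classifications:* 62G08, 62G20, 60G60, 60F05.

*Key words and phrases:* Nadaraya–Watson estimator, random fields, irregular regions, strong mixing, physical dependence measure, asymptotic normality, counterexamples.

## 1 Introduction

Confidence intervals for a regression function usually rest on a central limit theorem, and with spatial data one needs to know how much dependence this theorem tolerates. We examine this question in the model of El Machkouri, Fan and Reding [5].

Let $X=(X_i)_{i\in\mathbb Z^d}$ be a strictly stationary $\mathbb R^N$-valued field with marginal density $f$. Let $(\eta_i)_{i\in\mathbb Z^d}$ be iid and independent of $X$, and let $Y_i=R(X_i,\eta_i)$. We write $r(u)$ and $V(u)$ for the mean and the variance of $R(u,\eta_0)$. The data are observed on a finite set $\Lambda_n\subset\mathbb Z^d$ of arbitrary shape, with $\nu_n=|\Lambda_n|$ elements. Given a point $x$, a kernel $K$ and a bandwidth $b_n$, put $K_n(u)=K((x-u)/b_n)$ and
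$$f_n(x)=\frac{1}{\nu_nb_n^N}\sum_{i\in\Lambda_n}K_n(X_i),\qquad \varphi_n(x)=\frac{1}{\nu_nb_n^N}\sum_{i\in\Lambda_n}Y_iK_n(X_i).$$
The estimator of Nadaraya [12] and Watson [16] is $r_n(x)=\varphi_n(x)/f_n(x)$, defined arbitrarily when $f_n(x)=0$. We are concerned with the convergence
$$\sqrt{\nu_nb_n^N}\,\big(r_n(x)-\bar r_n\big)\xrightarrow[n\to\infty]{\text{Law}}\mathcal N\Big(0,\ \frac{V(x)}{f(x)}\int K^2\Big),\qquad \bar r_n=\frac{\mathbb E\varphi_n(x)}{\mathbb Ef_n(x)}.\tag{1}$$

For mixing fields observed on rectangles, kernel regression estimators were shown to be asymptotically normal by Biau and Cadre [1] and by Hallin, Lu and Tran [8]. The closest work is [5, Theorem 2], which extends the approach of [4]. It gives (1) whenever $b_n\to0$ and $\nu_nb_n^N\to\infty$, under a moment of order $2+\theta$ and a summability condition on either the mixing coefficients or the physical dependence measure. For a mixing rate $m^{-\gamma d}$, it requires $\gamma>2+6/\theta$. Recursive estimators are treated in the same two frameworks in [6].

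Stronger dependence has been studied under other kinds of assumptions. Robinson [14] measures the dependence of the predictors through their joint densities. Kulik and Lorek [11] consider Gaussian long memory time series. Johannes and Subba Rao [10] relate rates of convergence to the mixing size of the design.

We replace the mixing assumption of [5] by a condition which is exact for each rate and each bandwidth (Theorem 1). To our knowledge, no such characterization was available. For example, $\gamma>\max\{1,2N/(N+2)\}$ is what is needed to cover all bandwidths, and no moment of order higher than two is required. We also weaken the physical dependence assumption, and the new one is optimal when $N\le3$ or $\nu_nb_n^{N+4}=O(1)$ (Theorem 2 and Corollary 2). The independence of the noise, which is part of the model in [5], is essential to our proofs.

Section 2 contains the statements and Section 3 illustrates them with polynomial rates. The tools are collected in Section 4. The proofs, including the counterexamples, are in Section 5.

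## 2 Main results

We write $|i|$ for the maximum norm on $\mathbb Z^d$ and $\|u\|$ for the Euclidean norm on $\mathbb R^N$. A cube of side $\ell$ is a translate of $\{0,\dots,\ell-1\}^d$. The strong mixing coefficients [15] used in [5] are
$$\alpha_{1,\infty}(m)=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(X_0),\ B\in\sigma(X_j;\,|j|\ge m)\big\}.$$
A Bernoulli field has the form $X_i=G(\varepsilon_{i-s};\,s\in\mathbb Z^d)$ with iid innovations $\varepsilon_i$. If it is square integrable, its physical dependence measure [17, 7] is $\delta_{i,2}=\|X_i-X_i^*\|_2$, where $X_i^*$ is computed after resampling $\varepsilon_0$.

A *rate* is a nonincreasing sequence $a=(a(m))_{m\ge1}$ tending to $0$. We consider two classes of fields:

- $\mathcal M(a)$ consists of the stationary fields with $\alpha_{1,\infty}(m)\le a(m)$ for all $m\ge1$.
- $\mathcal P(a)$ consists of the square integrable Bernoulli fields with $\sum_{|i|\ge m}\delta_{i,2}^2\le a(m)$ for all $m\geq1$.

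For $t>0$, let $h(t)=\#\{m\ge1:a(m)>t\}$. Thus $a(m)>t$ if and only if $m\le h(t)$. For $\tau>0$, put
$$\rho_n=\sqrt{b_n^{N-2}/\nu_n},\qquad J_n(\tau)=b_n^{2-N}\int_0^{b_n^{2N}}h(t\vee\tau\rho_n)^d\,dt .$$

Our assumptions are the following. The last one is used only for the class $\mathcal P(a)$.

**(H1)** $b_n\to0$ and $\nu_nb_n^N\to\infty$. The kernel is even, $\int K=1$, the function $(1+\|t\|)|K(t)|$ is bounded and integrable, and $\|t\|^NK^2(t)\to0$ as $\|t\|\to\infty$.

**(H2)** $f$ is bounded and continuous at $x$, and $f(x)>0$. The pairs $(X_0,X_i)$, $i\ne0$, have uniformly bounded densities.

**(H3)** $\mathbb EY_0^2<\infty$, $V$ is continuous at $x$, and the variables $R(u,\eta_0)^2$ are uniformly integrable for $u$ near $x$. There is a bounded integrable function $\bar K\ge|K|$ such that, for all $t$ and all small $b>0$,
$$|K(t)|\,|r(x-bt)-r(x)|\le b\bar K(t).$$

**(H4)** $r$ and $K$ are Lipschitz, and $|K(t)|+\|\nabla K(t)\|\le\kappa(1+\|t\|)^{-N-1}$ almost everywhere, for some $\kappa$.

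If $r$ is Lipschitz near $x$, the last part of (H3) holds when $K$ has compact support, when $r$ grows at most linearly, and when $K$ is Gaussian and $r$ grows at most polynomially.

**Theorem 1** *Assume (H1), let $a$ be a rate, and consider the conditions*
$$h(\tau b_n^N)^d=o(\nu_n)\quad\text{for every }\tau>0,\tag{C1}$$
$$J_n(\tau)\to0\quad\text{for every }\tau>0.\tag{C2}$$

*(i) If (C1) and (C2) hold, then (1) holds for every model with $X\in\mathcal M(a)$ which satisfies (H2) and (H3).*

*(ii) If the $\Lambda_n$ are cubes and (C1) or (C2) fails, then (1) fails for some such model. One can take $f$ smooth with compact support, $r$ linear, and the noise additive and standard normal.*

Fix a kernel as in (H1). We say that $a$ *suffices* for a family of sequences $(\Lambda_n,b_n)$ if (1) holds for every member of the family which satisfies (H1) and for every model as in Theorem 1(i).

**Corollary 1** *Let $a$ be a rate.*

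*(i) It suffices for all $(\Lambda_n,b_n)$ if and only if $\sum_m m^{d-1}a(m)<\infty$ and $a(m)=o(m^{-2dN/(N+2)})$.*

*(ii) It suffices for all $(\Lambda_n,b_n)$ with $\nu_nb_n^{N+4}=O(1)$ if and only if $a(m)=O(m^{-d})$.*

*(iii) It suffices for all $(\Lambda_n,b_n)$ with $b_n\asymp\nu_n^{-1/(N+4)}$ if and only if $a(m)=o(m^{-d(N+1)/(N+2)})$.*

We turn to Bernoulli fields.

**Theorem 2** *Assume (H1), let $K$ be as in (H4), let $a$ be a rate, and consider the condition*
$$h(\tau b_n^{N+2})^d=o(\nu_n)\quad\text{for every }\tau>0.\tag{C3}$$

*(i) Assume (C3) and one of the following:*

- *(a) $b_n^{N+2}h(\tau/\nu_n)^d\to0$ for every $\tau>0$;*
- *(b) $a(m)=o(m^{-2d(N+1)/(N+2)})$.*

*Then (1) holds for every model with $X\in\mathcal P(a)$ which satisfies (H2)–(H4).*

*(ii) If the $\Lambda_n$ are cubes and (C3) fails, then (1) fails for some such model.*

**Corollary 2** *For the kernels and models of Theorem 2, a rate $a$ suffices for all $(\Lambda_n,b_n)$ with $\nu_nb_n^{N+4}=O(1)$ if and only if*
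$$a(m)=O(m^{-d(N+2)/N}).$$
*If $N\le3$, the same equivalence holds for the family of all $(\Lambda_n,b_n)$. If $N\ge4$, every rate satisfying (b) suffices for all $(\Lambda_n,b_n)$.*

We do not claim that the last assertion is optimal.

If $f$ and $rf$ have bounded second derivatives and $\int\|t\|^2|K(t)|dt<\infty$, then $\bar r_n-r(x)=O(b_n^2)$ by [5, Theorem 1]. In that case $r(x)$ may replace $\bar r_n$ in (1) when $\nu_nb_n^{N+4}\to0$. In our counterexamples, $\bar r_n=r(x)$.

Theorem 2 of [5] assumes $\mathbb E|Y_0|^{2+\theta}<\infty$ and either
$$\sum_m m^{\frac{(2d-1)\theta+6d-2}{2+\theta}}\alpha_{1,\infty}^{\frac{\theta}{2+\theta}}(m)<\infty$$
or a condition stronger than $\sum_i|i|^{d(3/2+1/N)}\delta_{i,2}<\infty$. The first forces $\alpha_{1,\infty}(m)=o(m^{-2d})$. The second forces $\sum_{|i|\ge m}\delta_{i,2}^2=o(m^{-d(3+2/N)})$. Both are therefore strictly stronger than the corresponding conditions in our corollaries.

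When $K$ has compact support, the other assumptions of [5] imply (H1)–(H4), after a harmless modification of $R$ outside a neighbourhood of $x$. Our results then contain that theorem. For kernels with unbounded support, the tail conditions on $K$ and $r$ in (H1), (H3) and (H4) are not all implied by the assumptions stated in [5].

## 3 Illustration

Let $a(m)=m^{-\gamma d}$ and $b_n=\nu_n^{-\beta}$ with $0<\beta<1/N$. Then $h(t)^d\asymp t^{-1/\gamma}$ for small $t$, and (C1) reads $\gamma>N\beta$. If $\beta\ge1/(3N+2)$, then $\rho_n\ge b_n^{2N}$ and $J_n(\tau)\asymp b_n^{N+2}\rho_n^{-1/\gamma}$. Otherwise $J_n(\tau)\asymp b_n^{2-N}\int_{\rho_n}^{b_n^{2N}}t^{-1/\gamma}dt$. Hence (C1) and (C2) hold exactly when $\gamma$ exceeds the following value.

| Bandwidth exponent | Critical value of $\gamma$ |
|---|---|
| $\frac1{N+2}\le\beta<\frac1N$ | $N\beta$ |
| $\frac1{3N+2}\le\beta\le\frac1{N+2}$ | $\frac{1+(N-2)\beta}{2(N+2)\beta}$ |
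| $\beta<\frac1{3N+2}$, $N\ge2$ | $\frac{2N}{N+2}$ |
| $\beta<\frac15$, $N=1$ | $\frac{1-\beta}{1+\beta}$ |

For one predictor and $b_n=\nu_n^{-1/5}$, the exact condition is $\gamma>2/3$. With four moments, [5] requires $\gamma>5$.

Next suppose that $\delta_{i,2}=O(|i|^{-\gamma d})$, as for a linear field whose coefficients decay at this rate. Under (H1)–(H4), Corollary 2 gives (1) for $\gamma\ge1+1/N$ if $N\le3$ or $\nu_nb_n^{N+4}=O(1)$. In the remaining cases it gives (1) for $\gamma>3/2-1/(N+2)$. The condition of [5] needs $\gamma>5/2+1/N$, however large $\theta$ is.

## 4 Preliminary lemmas

The symbol $\lesssim$ denotes an inequality up to a constant which depends neither on $n$ nor on $\tau$. We use Ibragimov's inequality [9]:
$$|\mathrm{Cov}(U,W)|\le4\|U\|_\infty\|W\|_\infty\,\alpha(\sigma(U),\sigma(W)).$$
The first lemma combines two classical devices: martingale approximation of blocks, and approximation by finitely dependent fields as in [7, 5].

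**Lemma 1** *Let $g$ be bounded and measurable, let $\Lambda$ be finite, and let $m\ge1$. Put*
$$S=\sum_{i\in\Lambda}\big(g(X_i)-\mathbb Eg(X_0)\big),\qquad v(m)=\sum_{|j|<m}|\mathrm{Cov}(g(X_0),g(X_j))|.$$
*Then $\|S\|_1\le C_d\big(\sqrt{|\Lambda|v(m)}+E\big)$, where $C_d$ depends only on $d$ and $E$ is as follows.*

*(i) If $X\in\mathcal M(a)$, then $E=|\Lambda|\,\|g\|_\infty a(m)$.*

*(ii) If $X\in\mathcal P(a)$ and $|g(u)-g(u')|\le\|u-u'\|(\Gamma(u)+\Gamma(u'))$ for all $u,u'$, then $E$ may be either of*
$$|\Lambda|\,\|\Gamma(X_0)\|_2\sqrt{a(m)}\qquad\text{and}\qquad\sqrt{|\Lambda|}\,\|\Gamma\|_\infty\sum_{l\ge0}\sqrt{(2^lm)^da(2^lm)}.$$

*Proof.* Partition $\mathbb Z^d$ into the cubes $mz+\{0,\dots,m-1\}^d$, and sort them into $3^d$ classes according to $z$ modulo $3$. Two cubes of one class are at distance more than $2m$. Let $S_Q$ be the part of $S$ indexed by $Q\cap\Lambda$. Then $\mathbb ES_Q^2\le|Q\cap\Lambda|v(m)$.

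(i) Enumerate the cubes of one class which meet $\Lambda$ as $Q_1,Q_2,\dots$, and let $\mathcal F_k=\sigma(X_i;\,i\in Q_1\cup\dots\cup Q_k)$. The variables $S_{Q_k}-\mathbb E[S_{Q_k}|\mathcal F_{k-1}]$ are orthogonal, so their sum has $\mathbb L^2$-norm at most $\sqrt{|\Lambda|v(m)}$.

For $i\in Q_k$, the $\mathbb L^1$-norm of $\mathbb E[g(X_i)|\mathcal F_{k-1}]-\mathbb Eg(X_0)$ equals the covariance of $g(X_i)$ with the sign of this variable. It is therefore at most $4\|g\|_\infty a(m)$. Summing over sites and classes proves (i).

(ii) For a cube $Q$ of side $\ell$, let $\mathcal H_Q$ be generated by the innovations at distance less than $\ell$ from $Q$. For $i\in Q$, let $X_i'$ be obtained by resampling all the other innovations. Reveal these other innovations one at a time, as in the proof of the Efron–Stein inequality [3]. The martingale increment of $X_i$ due to $\varepsilon_j$ has squared norm at most $\delta_{i-j,2}^2/2$. Hence
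$$\|X_i-X_i'\|_2^2=2\|X_i-\mathbb E[X_i|\mathcal H_Q]\|_2^2\le a(\ell).$$
The inequalities of Jensen and Cauchy–Schwarz give
$$\begin{aligned}\|g(X_i)-\mathbb E[g(X_i)|\mathcal H_Q]\|_1&\le2\|\Gamma(X_0)\|_2\sqrt{a(\ell)},\\ \|g(X_i)-\mathbb E[g(X_i)|\mathcal H_Q]\|_2&\le2\|\Gamma\|_\infty\sqrt{a(\ell)}.\end{aligned}\tag{2}$$

Let $S'=\sum_Q\mathbb E[S_Q|\mathcal H_Q]$, the sum being over our partition. Within a class its terms are independent and centred, so $\|S'\|_2\le3^d\sqrt{|\Lambda|v(m)}$. The first line of (2) bounds $\|S-S'\|_1$ and yields the first value of $E$.

For the second value, let $Q_l(i)$ be the cube containing $i$ in the analogous partition of side $2^lm$. The $\sigma$-algebras $\mathcal H_{Q_l(i)}$ increase with $l$ and together generate all the innovations. Thus $S-S'=\sum_{l\ge0}\sum_{i\in\Lambda}\Delta_{l,i}$ in $\mathbb L^2$, where
$$\Delta_{l,i}=\mathbb E[g(X_i)|\mathcal H_{Q_{l+1}(i)}]-\mathbb E[g(X_i)|\mathcal H_{Q_l(i)}].$$
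By (2), $\|\Delta_{l,i}\|_2\le2\|\Gamma\|_\infty\sqrt{a(2^lm)}$. The centred variables $\Delta_{l,i}$ and $\Delta_{l,j}$ are independent when $|i-j|\ge2^{l+3}m$. Therefore
$$\Big\|\sum_{i\in\Lambda}\Delta_{l,i}\Big\|_2^2\le4|\Lambda|(2^{l+4}m)^d\|\Gamma\|_\infty^2a(2^lm),$$
and we conclude by summing the norms over $l$. □

If $|g(u)|\le\psi((x-u)/b_n)$ with $\psi$ fixed, bounded and integrable, then (H2) gives
$$\mathrm{Var}\,g(X_0)\lesssim b_n^N,\qquad\sup_{j\ne0}|\mathrm{Cov}(g(X_0),g(X_j))|\lesssim b_n^{2N}.\tag{3}$$
For integrable $\psi$, put $T_n(\psi)=(\nu_nb_n^N)^{-1}\sum_{i\in\Lambda_n}\psi((x-X_i)/b_n)$.

**Lemma 2** *Assume (H1) and (H2). Suppose that $X\in\mathcal M(a)$ and (C1) holds, or that $X\in\mathcal P(a)$ and (C3) holds. Then $T_n(\psi)\to f(x)\int\psi$ in $\mathbb L^1$ for every integrable $\psi$.*

*Proof.* Since $\mathbb E|T_n(\psi)|\le\|f\|_\infty\int|\psi|$, we may assume that $\psi$ is Lipschitz with compact support. By dominated convergence, $\mathbb ET_n(\psi)\to f(x)\int\psi$.

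In the mixing case, apply Lemma 1(i) to $g(u)=\psi((x-u)/b_n)$ with $m=h(\tau b_n^N)+1$. Then $a(m)\le\tau b_n^N$ and $m^d=o(\nu_n)$. By (3),
$$\|T_n(\psi)-\mathbb ET_n(\psi)\|_1\lesssim(\nu_nb_n^N)^{-1/2}+(m^d/\nu_n)^{1/2}+\tau.$$

In the Bernoulli case, take $m=h(\tau b_n^{N+2})+1$, and let $\Gamma$ be $\mathrm{Lip}(\psi)/b_n$ times the indicator of the support of $g$. Then $\|\Gamma(X_0)\|_2\lesssim b_n^{N/2-1}$, and Lemma 1(ii) gives the same bound with $\sqrt\tau$ in place of $\tau$. In both cases, let $n\to\infty$ and then $\tau\to0$. □

We now split the estimator into a noise part and a design part, a standard decomposition (see for instance [11]). Put $e_i=Y_i-r(X_i)$, $g_n(u)=K_n(u)(r(u)-\bar r_n)$ and
$$M_n=\frac{1}{\sqrt{\nu_nb_n^N}}\sum_{i\in\Lambda_n}K_n(X_i)e_i,\qquad D_n=\frac1{\sqrt{\nu_nb_n^N}}\sum_{i\in\Lambda_n}g_n(X_i).$$

**Proposition 1** *Assume (H3) and the hypotheses of Lemma 2. Then (1) holds if and only if $D_n\to0$ in probability.*

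*Proof.* Given $X$, the terms of $M_n$ are independent and centred, with total variance
$$v_n=(\nu_nb_n^N)^{-1}\sum_{i\in\Lambda_n}K_n^2(X_i)V(X_i).$$
For $\omega>0$, (H1) shows that $\chi_n=b_n^{-N}\sup_{\|t\|>\omega/b_n}K^2(t)$ tends to $0$. Splitting according to whether $\|X_0-x\|\le\omega$, we get
$$\mathbb E|v_n-V(x)T_n(K^2)|\lesssim\sup_{\|u-x\|\le\omega}|V(u)-V(x)|+\chi_n\big(\mathbb EY_0^2+V(x)\big).$$
As $\omega$ is arbitrary, Lemma 2 gives $v_n\to v_\infty:=V(x)f(x)\int K^2$ in probability.

Write $e(u)=R(u,\eta_0)-r(u)$. The same splitting bounds the expectation of the conditional Lindeberg sum at level $\tau$ by a constant times
$$\sup_{\|u-x\|\le\omega}\mathbb E\Big[e(u)^2\,\mathbb 1\big\{\|K\|_\infty|e(u)|>\tau\sqrt{\nu_nb_n^N}\big\}\Big]+\chi_n\mathbb EY_0^2.$$
For small $\omega$, this tends to $0$ by uniform integrability. Lindeberg's theorem, applied along almost surely convergent subsequences, shows that $\mathbb E[e^{\mathrm itM_n}|X]\to e^{-t^2v_\infty/2}$ in probability. Since $D_n$ is a function of $X$,
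$$\mathbb Ee^{\mathrm it(M_n+D_n)}-e^{-t^2v_\infty/2}\,\mathbb Ee^{\mathrm itD_n}\to0 .$$
Thus $M_n+D_n$ converges in law to $\mathcal N(0,v_\infty)$ if and only if $D_n\to0$ in probability.

When $f_n(x)\neq0$, the left side of (1) equals $(M_n+D_n)/f_n(x)$. Moreover $f_n(x)=T_n(K)\to f(x)$ in probability. Slutsky's lemma gives both implications. □

## 5 Proofs of Theorems

*Proof of Theorem 1(i).* By the definition of $\bar r_n$, we have $\mathbb Eg_n(X_0)=0$. Since $\mathbb Ef_n(x)\to f(x)$, (H3) gives $|\bar r_n-r(x)|\lesssim b_n$, and hence
$$|g_n(u)|\lesssim b_n\bar K((x-u)/b_n).\tag{4}$$
As is customary (see [13]), we bound each covariance both by (3) and by the mixing inequality. Take $m=h(\tau\rho_n)+1$ and $g=g_n$. Then
$$v(m)\lesssim b_n^{N+2}+b_n^2\sum_{0<|j|<m}\min\{b_n^{2N},a(|j|)\}.$$
The last sum equals $\int_0^{b_n^{2N}}\#\{j:0<|j|\le h(t\vee\tau\rho_n)\}\,dt$, which is at most $3^db_n^{N-2}J_n(\tau)$. Lemma 1(i) now yields
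$$\|D_n\|_1\lesssim b_n+\sqrt{J_n(\tau)}+a(m)/\rho_n\le b_n+\sqrt{J_n(\tau)}+\tau.$$
By (C2), $D_n\to0$ in $\mathbb L^1$, and Proposition 1 applies. □

*Proof of Theorem 2(i).* Write $t=(x-u)/b_n$. By (H4), $|r(u)-\bar r_n|\lesssim b_n(1+\|t\|)$. Hence $|g_n(u)|\lesssim b_n(1+\|t\|)^{-N}$, and
$$|g_n(u)-g_n(u')|\lesssim\|u-u'\|(1+\|t\|)^{-N}\qquad\text{when }\|u-u'\|\le b_n.$$
Using the first bound when $\|u-u'\|>b_n$, we see that Lemma 1(ii) applies with $\Gamma(u)$ a constant multiple of $(1+\|t\|)^{-N}$. Here $\|\Gamma\|_\infty\lesssim1$ and $\|\Gamma(X_0)\|_2\lesssim b_n^{N/2}$. With (3) and (4), we obtain for every $m$
$$\|D_n\|_1\lesssim b_n+\sqrt{m^db_n^{N+2}}+\min\Big\{\sqrt{\nu_na(m)},\ b_n^{-N/2}\sum_{l\ge0}\sqrt{(2^lm)^da(2^lm)}\Big\}.$$

Under (a), take $m=h(\tau/\nu_n)+1$. Under (b), take $m=\lceil(\tau b_n^{-N-2})^{1/d}\rceil$; the series is then $o(m^{-dN/(2N+4)})=o(b_n^{N/2})$. In both cases $\limsup\|D_n\|_1\lesssim\sqrt\tau$, and Proposition 1 applies. □

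The converse statements rest on two constructions. Both superpose independent layers acting at widely separated scales, a familiar way of building mixing counterexamples (see [2]).

In both, $x=0$, the $\eta_i$ are standard normal, and $f$ is a smooth even density with compact support, equal to a constant $f_0>0$ on the unit ball. We work along a subsequence, indexed by $k\ge1$, and write $|A|$ for the Lebesgue measure of $A\subset\mathbb R^N$. We use the following immediate bound:
$$\alpha_{1,\infty}(m)\le\mathbb P(X_0\ne X_0')\quad\text{whenever $X_0'$ is independent of }(X_j)_{|j|\ge m}.\tag{5}$$

*Proof of Theorem 2(ii), and of Theorem 1(ii) when (C1) fails.* Let $p=N+2$ in the first case and $p=N$ in the second. There are $\tau>0$ and a subsequence along which $\ell_k:=h(\tau b_k^p)$ satisfies $\ell_k^d\ge\tau\nu_k$.

**The field.** Choose disjoint closed balls $A_+$ and $A_-$ of equal radius, not containing $0$, such that
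$$z=\int_{A_+}K-\int_{A_-}K\qquad\text{satisfies}\qquad0<|z|<1.$$
It is enough to take $A_+$ small with $\int_{A_+}K\neq0$, and $A_-$ far away. Put $A=A_+\cup A_-$. Thin the subsequence so that the sets $b_kA$ are disjoint and lie in the unit ball, $b_{k+1}\le b_k/2$, and $b_{k+1}/b_k\to0$.

Attach the following independent variables to each site $i$:

- $U_i$ with density $f$;
- $W_i^+$ and $W_i^-$, uniform on $A_+$ and $A_-$;
- for each level $k$, a symmetric sign and a mark uniform on $[0,1]$.

Let $\xi_{k,i}$ be the level-$k$ sign of the site with the smallest level-$k$ mark in the window $i+\{0,\dots,\ell_k-1\}^d$. Set $X_i=b_kW_i^{\xi_{k,i}}$ if $U_i\in b_kA$, and $X_i=U_i$ if there is no such $k$. This is a Bernoulli field, since the variables at one site can be encoded in a single real innovation.

Given the marks and signs, the $X_i$ are independent with densities
$$f+f_0\sum_k\xi_{k,i}\big(\mathbb 1_{b_kA_+}-\mathbb 1_{b_kA_-}\big)\le2f.\tag{6}$$
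So $X_0$ has density $f$, and (H2) holds.

**Dependence.** If $\ell_k>m$, then $a(m)>\tau b_k^p$. As the $b_k$ decrease geometrically, $\sum_{k:\ell_k>m}b_k^p\le2a(m)/\tau$.

Define $X_0'$ like $X_0$, using only the levels with $\ell_k\le m$. At these levels the windows of $0$ and $j$ are disjoint when $|j|\ge m$. So (5) gives
$$\alpha_{1,\infty}(m)\le f_0|A|\sum_{k:\ell_k>m}b_k^N.$$

Now resample the variables at site $0$, and let $i\ne0$. The value $X_i$ changes only if, for some $k$, $U_i\in b_kA$ and site $0$ carries the smallest mark of the level-$k$ window of $i$, before or after resampling. This event has probability at most $2f_0|A|b_k^N\ell_k^{-d}$. It is possible for at most $\ell_k^d$ sites, all with $|i|<\ell_k$, and the change is at most $b_k\operatorname{diam}A$. Hence
$$\sum_{|i|\ge m}\delta_{i,2}^2\le2f_0|A|(\operatorname{diam}A)^2\sum_{k:\ell_k>m}b_k^{N+2}.$$
For $f_0$ small enough, we get $X\in\mathcal M(a)$ if $p=N$, and $X\in\mathcal P(a)$ if $p=N+2$.

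**Failure of (1).** Take $Y_i=\eta_i$, and let $\bar\xi_k=\nu_k^{-1}\sum_{i\in\Lambda_k}\xi_{k,i}$. The correlation $\mathbb E\xi_{k,i}\xi_{k,j}$ is the size of the intersection of the two windows divided by the size of their union. It is nonnegative, and it is at least $2^{-d-1}$ when $|i-j|\le\ell_k/2$. Since $\Lambda_k$ is a cube and $\ell_k^d\ge\tau\nu_k$, we have $\liminf\mathbb E\bar\xi_k^2>0$. Along a further subsequence, $\bar\xi_k$ converges in law to a symmetric variable $\xi\in[-1,1]$ with $\mathbb E\xi^2>0$.

Put $y=\int_{A_+}K^2-\int_{A_-}K^2$. From (6),
$$T_k(K)=f_0(1+z\bar\xi_k)+o_{\mathbb P}(1),\qquad T_k(K^2)=f_0\Big(\int K^2+y\bar\xi_k\Big)+o_{\mathbb P}(1).$$
Indeed, the conditional variances are $O(1/(\nu_kb_k^N))$. The levels $j\ne k$ contribute to the conditional means at most $f_0$ times the integral of $|K|+K^2$ over $\bigcup_{j\ne k}(b_j/b_k)A$, which tends to $0$.

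Given $X$, the left side of (1) is centred normal with variance $T_k(K^2)/T_k(K)^2$ when $T_k(K)\neq0$. It therefore converges in law to a scale mixture of normal laws. By the uniqueness of Laplace transforms, (1) would force
$$1+y\xi\Big/\!\int K^2=(1+z\xi)^2\quad\text{almost surely}.$$
By symmetry the same identity would hold for $-\xi$. Adding the two gives $z^2\xi^2=0$, a contradiction. □

*Proof of Theorem 1(ii) when (C1) holds and (C2) fails.* There are $\tau\in(0,1)$ and a subsequence along which $J_k(\tau)\ge\tau$. Let $L_k$ be the side of $\Lambda_k$, and put $s_k=\nu_k\rho_k$ and $\ell_k^*=h(\tau\rho_k)$. We drop the index $k$ when only one level is involved. We have
$$s=\sqrt{\nu b^N}/b\to\infty,\qquad\rho\to0,\qquad s\rho=b^{N-2},\qquad b^{N+2}(\ell^*)^d\ge J(\tau)\ge\tau.\tag{7}$$
In particular $h$ is unbounded, so $a(m)>0$ for all $m$.

Also $\nu b^{N+2}\ge1$, or equivalently $\rho\le b^N$, for all large $k$. Otherwise (7) would give $\tau\le h(\tau b^N)^d/\nu$ infinitely often, contrary to (C1).

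**Parameters of one level.** For large $k$, we claim that there are $w\in(0,1]$ and numbers $\pi_\ell\ge0$, $1\le\ell\le L/2$, which vanish unless $1\le w\ell^d\le s$ and which satisfy, for all $m\geq1$,
$$\sum_\ell\pi_\ell\le b^N,\qquad w\sum_\ell\pi_\ell\le4^db^{2N},\qquad\sum_{\ell\ge m}\pi_\ell\le a(m),\qquad w\sum_\ell\ell^d\pi_\ell\ge\tau b^{N-2}.\tag{8}$$

If $(\ell^*)^d\le s$, take $w=1$ and let $\pi_\ell$ be the measure of $\{t\in(0,b^{2N}):h(t\vee\tau\rho)=\ell\}$. Only sides $\ell\le\ell^*\le\rho^{1/d}L\le L/2$ occur. The first two inequalities are clear. The third holds because $h(t\vee\tau\rho)\ge m$ implies $t<a(m)$. The fourth is $J(\tau)\ge\tau$.

If $(\ell^*)^d>s$, use the single side $\ell=\min\{\ell^*,\lfloor L/2\rfloor\}$, with $w=s/\ell^d$ and $\pi_\ell=\tau\rho$. Here $w\le1$ because $s=o(\nu)$. The first inequality follows from $\rho\le b^N$. The second follows from $w\pi_\ell=\tau b^{N-2}/\ell^d$ and $\ell^db^{N+2}\ge\min\{\tau,4^{-d}\}$. The third follows from $a(\ell^*)>\tau\rho$, and the fourth is an equality.

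**The field.** Since $K$ is even and $\int K=1$, there are $c_0>0$ and a bounded set $A$ of positive measure on which $K(t)\ge c_0$ and the first coordinate satisfies $t^{(1)}\ge c_0$. Put $B_k=b_k(A\cup-A)$ and $c=\min\{1/2,f_0|A|\}$. Thin the subsequence so that (8) holds for every $k$, the $B_k$ are disjoint subsets of the unit ball, $L_k$ increases, and
$$\sum_kb_k^N\le\tfrac12,\qquad b_{k+1}^N\le2^{-k}a(L_k).\tag{9}$$

All the following random choices are independent. For each level $k$ and each cube $Q$ of side $\ell\le L_k/2$, the pair $(k,Q)$ receives a symmetric sign $\zeta_{k,Q}$ and is *active* with probability $c\pi_{k,\ell}/(w_k\ell^d)$. An active pair *hits* each site of $Q$ with probability $w_k$. A site is *captured* by a pair if it is hit by this pair and by no other.

The mean number of hits of a given site by pairs of level $k$ and side $\ell$ is $c\pi_{k,\ell}$. So a site is hit with probability at most $1/4$, and it is captured at level $k$ with a probability $q_k\le cb_k^N$. Let $W_i$ be uniform on $A$, and let $U_i$ have the density
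$$\tilde f=\Big(1-\sum_kq_k\Big)^{-1}\Big(f-\sum_k\frac{q_k}{|B_k|}\mathbb 1_{B_k}\Big),$$
which is nonnegative by the choice of $c$. Set $X_i=\zeta_{k,Q}b_kW_i$ if $i$ is captured by $(k,Q)$, and $X_i=U_i$ if $i$ is not captured. This field is stationary, with marginal density $f$.

**Pair densities.** Given the hits and signs, the $X_i$ are independent, and the density of $X_i$ is at most
$$\|\tilde f\|_\infty+\sum_k\mathbb 1\{i\text{ is hit at level }k\}\frac{\mathbb 1_{B_k}}{|A|b_k^N}.$$
Two distinct sites are hit at levels $k$ and $k'$ by different pairs with probability at most $b_k^Nb_{k'}^N$. They are hit by the same pair of level $k$ with probability at most $w_k\sum_\ell\pi_{k,\ell}\le4^db_k^{2N}$. Every point of $\mathbb R^N$ lies in at most one $B_k$. Multiplying the two conditional bounds and taking expectations therefore proves (H2).

**Mixing.** Define $X_0'$ like $X_0$, ignoring the cubes of side larger than $m$. No remaining cube contains both $0$ and a site $j$ with $|j|\ge m$, so (5) applies. Let $k_0$ be the first level with $L_{k_0}>m$. By (8) and (9),
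$$\alpha_{1,\infty}(m)\le c\sum_{k\ge k_0}\sum_{\ell>m}\pi_{k,\ell}\le c\Big(a(m)+\sum_{k\ge k_0}2^{-k}a(L_k)\Big)\le a(m).$$

**Failure of (1).** Take $Y_i=X_i^{(1)}+\eta_i$. Then (H3) holds, and $\bar r_n=0$ because $f$ and $K$ are even. By Proposition 1, it is enough to show that $D_k$ does not tend to $0$ in probability.

Reversing all the signs of level $k$ produces a variable $D_k'$ with the same law as $D_k$. Let $H_Q$ and $C_Q$ be the numbers of sites of $\Lambda_k$ hit and captured by $(k,Q)$. Then
$$D_k-D_k'=\sum_Q\zeta_{k,Q}\beta_Q,\qquad\beta_Q=\frac2s\sum_{\substack{i\in\Lambda_k\\ \text{captured by }(k,Q)}}K(W_i)W_i^{(1)}\ge\frac{2c_0^2C_Q}{s},\tag{10}$$
and the $\beta_Q$ are independent of the signs. Put
$$Z=\sum_Q\min\{C_Q/s,1\}^2,\qquad Z^*=\sum_Q\min\{H_Q/s,1\}^2\ge Z.$$
We use three times the Paley–Zygmund inequality $\mathbb P(F\ge\mathbb EF/2)\ge(\mathbb EF)^2/(4\mathbb EF^2)$, valid for $F\geq0$.

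First, $\Lambda_k$ contains at least $2^{-d}\nu$ cubes of each side $\ell\le L/2$. If one of them is active, then $H_Q$ is binomial with mean $w\ell^d\in[1,s]$, and it is at least half its mean with probability at least $1/8$. Since $\nu/s^2=b^{2-N}$, (8) gives
$$\mathbb EZ^*\ge2^{-d}\nu\sum_\ell\frac{c\pi_\ell}{w\ell^d}\cdot\frac{(w\ell^d)^2}{32s^2}\ge2^{-d-5}c\tau.$$

Second, given the hits of $(k,Q)$, each of these sites is hit by another pair with probability at most $1/4$. By Markov's inequality, $C_Q\ge H_Q/2$ with conditional probability at least $1/2$. Hence $\mathbb EZ\ge\mathbb EZ^*/8$. The terms of $Z^*$ are independent and lie in $[0,1]$, so $\mathbb EZ^2\le(\mathbb EZ^*)^2+\mathbb EZ^*$. It follows that $\mathbb P(Z\ge c_1)\ge c_1$ for some $c_1>0$ which does not depend on $k$.

Third, given the $\beta_Q$, the sum in (10) has second moment $\sum_Q\beta_Q^2\ge4c_0^4Z$, and its fourth moment is at most $3(\sum_Q\beta_Q^2)^2$. Therefore
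$$\mathbb P\big((D_k-D_k')^2\ge2c_0^4c_1\big)\ge c_1/12.$$
As $D_k$ and $D_k'$ have the same law, $D_k$ cannot tend to $0$ in probability. □

*Proof of Corollaries 1 and 2.* For $q>0$, the relation $a(m)=o(m^{-q})$ is equivalent to $h(t)=o(t^{-1/q})$ as $t\to0$, and likewise with $O$ in place of $o$. We also use the bound $J_n(\tau)\le b_n^{N+2}h(\tau\rho_n)^d$.

**Corollary 1(i).** Let $I(t)=\int_0^th(u)^ddu$. The stated condition is equivalent to
$$I(t)=o\big(t^{(N-2)/(2N)}\big)\quad\text{as }t\to0.\tag{11}$$
Indeed, $I$ is finite if and only if $\sum m^{d-1}a(m)<\infty$. For $N\le2$, this is exactly (11), and it implies $a(m)=o(m^{-d})$, hence the second requirement. For $N\ge3$, since $th(t)^d\le I(t)$, (11) is equivalent to $h(t)^d=o(t^{-(N+2)/(2N)})$. This is the second requirement, and it implies the first.

If (11) holds, then $J_n(\tau)\le b_n^{2-N}I(b_n^{2N})\to0$ and $h(\tau b_n^N)^d=o(b_n^{-N})=o(\nu_n)$. If (11) fails, choose $b_n\to0$ with $b_n^{2-N}I(b_n^{2N})$ bounded away from $0$, possibly infinite. By monotone convergence, we can choose cubes so large that $\nu_nb_n^N\to\infty$ and $J_n(1)$ stays bounded away from $0$. Theorem 1(ii) then applies.

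**Corollary 1(iii).** Here $\rho_n\asymp b_n^{N+1}$, and the stated condition reads $h(t)^d=o(t^{-(N+2)/(N+1)})$. It gives (C2), and also $h(\tau b_n^N)^d=o(b_n^{-N-2})=o(\nu_n)$.

Conversely, take cubes of side $n$ and $b_n=\nu_n^{-1/(N+4)}$. Then $J_n(1)=b_n^{N+2}h(b_n^{N+1})^d$ must tend to $0$. Since $h$ is monotone and $b_{n+1}/b_n\to1$, the condition follows.

**Corollary 1(ii) and Corollary 2.** Let $p=N$ and $p=N+2$ respectively. The condition is $a(m)=O(m^{-dp/N})$, that is, $h(t)^d=O(t^{-N/p})$. It gives $h(\tau b_n^p)^d=O(b_n^{-N})=o(\nu_n)$, which is (C1) or (C3).

Suppose that $\nu_nb_n^{N+4}=O(1)$. For $p=N$, we have $J_n(\tau)=O(\sqrt{\nu_nb_n^{N+6}})\to0$. For $p=N+2$,
$$b_n^{N+2}h(\tau/\nu_n)^d=O\big((\nu_nb_n^{N+4+4/N})^{N/(N+2)}\big)\to0,$$
which is (a). The assertions of Corollary 2 about all bandwidths follow from case (b) of Theorem 2, because $(N+2)/N>2(N+1)/(N+2)$ for $N\le3$, while the reverse inequality holds for $N\ge4$.

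Conversely, suppose that $m_n^{dp/N}a(m_n)\to\infty$ along some sequence $(m_n)$. Take cubes of side $m_n$ and
$$b_n^N=\min\big\{(a(m_n)/2)^{N/p},\ \nu_n^{-1}\log\nu_n\big\}.$$
Then $b_n\to0$, $\nu_nb_n^N\to\infty$ and $\nu_nb_n^{N+4}\to0$, but $h(b_n^p)^d\ge\nu_n$. So (C1) or (C3) fails, and part (ii) of the corresponding theorem applies. □
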